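\documentclass{amsart}
\usepackage{amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title[Extremal rays of language model cones]{Extremal rays of language model cones: classification and sharp asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Gaubert and Vlassopoulos attach a polyhedral cone to a probabilistic language model and describe its extremal rays by connected lower sets of texts. We show that this description holds exactly when the conditional probabilities are ratios of absolute ones, which does not follow from their axioms. We replace it by a description through marked lower sets, valid for every finite directed metric space. We then determine how many rays there can be. For $n$ texts and chains of subtexts of size at most $h$, the maximum is asymptotic to $\kappa_h n^{-(h-1)/2}\bigl(2\cos\frac{\pi}{2h+1}\bigr)^{2n}$, with an explicit constant $\kappa_h$. The same formula, constant included, holds for arbitrary directed metrics on posets of height at most $h$. With no bound on the height, the maximum for language models is $4^{n-o(n)}$, although there are at most $2^n$ lower sets.
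\end{abstract}
\maketitle
\tableofcontents

\section{Overview}

Let $\mL$ be a set of $n$ texts, ordered by the subtext relation. In \cite{GV}, Gaubert and Vlassopoulos consider probabilities of extension $\Pr(b|a)$ which are positive exactly when $a\leq b$ and which satisfy
\begin{equation}\label{eq-mult}
\Pr(c|a)=\Pr(b|a)\Pr(c|b)\quad\text{whenever } a\leq b\leq c .
\end{equation}
They call this a \emph{probabilistic language model}. They observe that $d(a,b):=-\log\Pr(b|a)$ is a directed metric, and propose the cone
\[
Q(\mL):=\{z\in[0,\infty)^{\mL}\mid z_a\geq e^{-d(a,b)}z_b\text{ for all }a,b\}
\]
as a space of meanings. Their central structural result \cite[Theorem 2, Propositions 6 and 7]{GV} matches the extremal rays of $Q(\mL)$ with the connected lower sets of $\mL$, extending Stanley's work on order polytopes \cite{Stanley}. They note that it does not extend to general directed metrics.

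Their proof rescales $Q(\mL)$ to an unweighted cone by means of a \emph{potential}, that is, positive numbers $P_a$ with $\Pr(b|a)=P_b/P_a$ for $a\leq b$. Their theorem on the unweighted cone is correct. However, contrary to \cite[Proposition 2]{GV}, condition \eqref{eq-mult} does not provide a potential, and the correspondence already fails for four texts (Example \ref{ex-crown}). So two questions remain, even for language models: what are the extremal rays, and how many can there be?

In Section \ref{sec-rays} we answer the first question for every finite directed metric space. We decorate a lower set $C$ with an integer vector $m$, called a \emph{marking}, subject to conditions that involve only the order. An explicit formula turns each marked lower set into an extremal ray. Theorem \ref{th-rays} shows that all rays arise in this way and says which markings give the same ray. It also shows that \emph{a connected lower set supports a single ray if and only if it carries a potential}.

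Sections \ref{sec-count} and \ref{sec-models} answer the second question, and contain our main result. The \emph{height} of a poset is the largest number of elements of a chain. Let $R_h(n)$ be the largest number of extremal rays of $Q(\mL)$ over language models with $n$ texts and height at most $h$. Let $R^*_h(n)$ be the same maximum over all directed metrics on posets of that size and height, with \eqref{eq-mult} dropped. Put
\[
\lambda_h:=4\cos^2\frac{\pi}{2h+1},\qquad \lambda_2\approx2.618,\quad\lambda_3\approx3.247,\quad\lambda_4\approx3.532 .
\]
We prove (Theorems \ref{th-metrics} and \ref{th-models}) that for $h\geq2$ one has $R_h(n)\leq R^*_h(n)\leq\lambda_h^n$ and, as $n\to\infty$ with $h$ fixed,
\begin{equation}\label{eq-main}
R_h(n)\sim R_h^*(n)\sim\kappa_h\,\frac{\lambda_h^{\,n}}{n^{(h-1)/2}} ,
\end{equation}
where $\kappa_h$ is given in \eqref{eq-kappa}. \emph{Thus at bounded height, the multiplicative assumption has asymptotically no effect on the largest number of rays.} It follows that language models can have $4^{n-o(n)}$ extremal rays, and that the base $4$ is optimal. Section \ref{sec-comments} comments on the scope of these results.

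The closest earlier work concerns the polyhedra $\{x\mid x_a-x_b\leq d(a,b)\}$. When $d$ is finite these are polytropes, and the sharp bound on their number of vertices is $\binom{2n-2}{n-1}$, see Develin and Sturmfels \cite{DS} and Joswig and Kulas \cite{JK}. For generic symmetric metrics, Gordon and Petrov \cite{GP} index the vertices by outdegree sequences of trees. Joswig and Loho \cite{JL} describe the faces when infinite distances are allowed. Am\'endola and Ferry \cite{AF} classify the acyclic case by subdivisions of root polytopes. For a chain, the relevant volume is the Catalan number found by Gelfand, Graev and Postnikov \cite{GGP}.

Section \ref{sec-rays} adapts known tools to the rays of all supports. The inequalities defining a marking are Postnikov's dragon marriage condition \cite{Postnikov}. The formula for the rays is the tropical Cramer rule, whose link with trees and transportation problems comes from \cite{SZ,RST}; it is applied to bounded polytropes in \cite{Vol}. To our knowledge the dependence on the height, and the fact that models obeying \eqref{eq-mult} asymptotically attain the bound, are new. The usual extremal examples have strict triangle inequalities, which \eqref{eq-mult} forbids on every chain of three texts. We use sparse random posets instead, obtained by Erd\H{o}s's deletion method \cite{Erdos}.

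\section{From directed metrics to saturation preorders}

Throughout, $\N=\{0,1,2,\dots\}$, and $m(U):=\sum_{a\in U}m_a$ for a vector $m$.

\begin{definition}
A directed metric on a set $\mL$ of $n$ elements is a map $d:\mL\times\mL\to(-\infty,\infty]$ that vanishes on the diagonal and obeys the triangle inequality. We put $p(a,b):=e^{-d(a,b)}$ and write $a\leq b$ if $p(a,b)>0$. This relation is a preorder, and $d$ is called acyclic if it is a partial order. A potential on $C\subset\mL$ is a positive vector $P$ with $p(a,b)=P_b/P_a$ for all $a\leq b$ in $C$.
\end{definition}

In terms of $p$, the triangle inequality reads $p(a,c)\geq p(a,b)p(b,c)$. A probabilistic language model is the case where $\mL$ consists of texts, $\leq$ is the subtext order, and $p(a,b)=\Pr(b|a)\leq1$ satisfies \eqref{eq-mult}. Unless we say otherwise, the order is the two sided one: $a\leq b$ when $a$ occurs in $b$ as a block of consecutive words. We do not require the rest of $b$ to belong to $\mL$. In the one sided order, $a$ must be a prefix of $b$.

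\begin{lemma}\label{lem-texts}
Every finite poset is isomorphic to a set of texts over a vocabulary of two words.
\end{lemma}
\begin{proof}
Call the words $\mathtt0$ and $\mathtt1$, and label the elements $b$ by distinct positive integers $i(b)$. Working upwards, let $t(b)$ be the concatenation of the texts $t(a)$ with $a<b$, followed by $\mathtt0\mathtt1^{i(b)}\mathtt0$. If $a\leq b$ then $t(a)$ occurs in $t(b)$. The converse holds because, by induction, $\mathtt0\mathtt1^{i(a)}\mathtt0$ occurs in $t(b)$ only when $a\leq b$.
\end{proof}

The support of a vector of $Q(\mL)$ is a lower set. We record the saturation graph of \cite{GV} as a relation on this support.

\begin{definition}
Let $z\in Q(\mL)$ be nonzero, with support $C$. For $a,b\in C$ write $a\leq_z b$ if $z_a=p(a,b)z_b$.
\end{definition}

This relation is contained in $\leq$. It is a preorder, since $a\leq_z b\leq_z c$ gives $z_a=p(a,b)p(b,c)z_c\leq p(a,c)z_c\leq z_a$. We call a preorder \emph{connected} if it is nonempty and its comparability graph is connected.

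\begin{lemma}\label{lem-sat}
The vector $z$ generates an extremal ray if and only if $(C,\leq_z)$ is connected.
\end{lemma}
\begin{proof}
The constraints active at $z$ define the linear space of all $z'$ that vanish outside $C$ and satisfy $z'_a/z_a=z'_b/z_b$ whenever $a\leq_zb$. Its dimension is the number of components of $(C,\leq_z)$. The vector $z$ is extremal exactly when this dimension is one.
\end{proof}

\section{All extremal rays come from marked lower sets}\label{sec-rays}

\subsection{Markings and the tropical Cramer rule}

\begin{definition}
A marking of a nonempty preordered set $C$ is a vector $m\in\N^C$ such that
\[
m(C)=|C|-1\quad\text{and}\quad m(U)\leq|U|-1\ \text{ for every nonempty upper set $U$ of $C$.}
\]
A marked lower set of $\mL$ is a pair $(C,m)$, where $C$ is a lower set and $m$ is a marking of $C$. We denote their number by $M(\mL)$.
\end{definition}

A \emph{spanning tree} of $C$ is a set of arcs $(a,b)$, with $a\leq b$ and $a\neq b$, that forms a tree on $C$ once orientations are forgotten.

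\begin{lemma}\label{lem-tree}
The outdegree vector of a spanning tree is a marking. A preordered set has a marking if and only if it is connected.
\end{lemma}
\begin{proof}
The arcs of the tree that start in an upper set $U$ form a forest on $U$, so there are at most $|U|-1$ of them. Conversely, the components of $C$ are upper sets, so two or more components would force $m(C)\leq|C|-2$.
\end{proof}

The next lemma is a form of the tropical Cramer rule \cite{SZ,RST}; compare \cite{Postnikov}. We prove it because we need it with repeated rows and zero entries.

\begin{lemma}\label{lem-cramer}
Let $I,J$ be disjoint nonempty finite sets and let $w:I\times J\to[0,\infty)$. For $A\subset I$ let $\Gamma(A)$ be the set of $j$ with $w(i,j)>0$ for some $i\in A$. Suppose that $\mu\in\N^I$ satisfies
\[
\mu(I)=|J|-1\quad\text{and}\quad\mu(A)\leq|\Gamma(A)|-1\ \text{ for all nonempty }A\subset I .
\]
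\begin{enumerate}
\item There are positive vectors $y\in\R^I$, $z\in\R^J$ and a tree $\tau\subset I\times J$ spanning $I\cup J$, in which each $i\in I$ has degree $\mu_i+1$, such that $y_i\geq w(i,j)z_j$ for all $i,j$, with equality on $\tau$.
\item For any such triple $(y,z,\tau)$, the vector $z$ is proportional to
\[
j\longmapsto\max_f\prod_{c\in J\setminus\{j\}}w(f(c),c),
\]
where $f:J\setminus\{j\}\to I$ takes each value $i$ exactly $\mu_i$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the transportation problem on the pairs with $w(i,j)>0$, with supply $\mu_i+1/|I|$ at $i$ and demand $1$ at $j$. The totals agree, and the supply of $A$ is at most $|\Gamma(A)|$. So the problem is feasible, by the supply and demand form of Hall's theorem. Choose a basic solution maximizing the profit, at $\log w(i,j)$ per unit. Its support $\tau$ is a forest.

Each component of $\tau$ meets $I$ and has integral total supply, so it contains all of $I$. Hence $\tau$ is a spanning tree. No edge carries more than one unit, so $i$ has degree at least $\mu_i+1$. These lower bounds add up to $|I|+|J|-1$, so they are equalities. An optimal dual solution, written as $(\log y,-\log z)$, completes the proof of (1) by complementary slackness.

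For (2), every $f$ satisfies
\[
\prod_{c\neq j}w(f(c),c)\leq\prod_{c\neq j}\frac{y_{f(c)}}{z_c}=z_j\,\frac{\prod_{i\in I}y_i^{\mu_i}}{\prod_{c\in J}z_c}.
\]
Root $\tau$ at $j$ and let $f(c)$ be the parent of $c$. Each $i$ has $\mu_i$ children, so this $f$ is allowed, and it gives equality.
\end{proof}

For a marked lower set $(C,m)$, let $z^{C,m}$ vanish outside $C$, and for $b\in C$ put
\begin{equation}\label{eq-ray}
z^{C,m}_b:=\max\Bigl\{\prod_{c\in C\setminus\{b\}}p(f(c),c)\ \Big|\ f:C\setminus\{b\}\to C,\ \ |f^{-1}(a)|=m_a\text{ for all }a\Bigr\}.
\end{equation}

\begin{theorem}\label{th-rays}
Let $(\mL,d)$ be any finite directed metric space.
\begin{enumerate}
\item For every marked lower set $(C,m)$, the vector $z^{C,m}$ generates an extremal ray of $Q(\mL)$ with support $C$.
\item Every extremal ray arises in this way. If $z$ is extremal with support $C$, then $z$ is proportional to $z^{C,m}$ exactly when $m$ is a marking of $(C,\leq_z)$.
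\item A connected lower set $C$ is the support of exactly one extremal ray if and only if there is a potential on $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Apply Lemma \ref{lem-cramer} to two copies $I,J$ of $C$, with $w=p$ and $\mu=m$. Its hypothesis holds because $\Gamma(A)$ is an upper set of $C$ containing $A$. We obtain $(y,z,\tau)$, and after scaling $z$ is the restriction of $z^{C,m}$ to $C$.

We claim that $y=z$. Every vertex lies on an edge of $\tau$. So, given $b$, there are $a$ and $c$ with $y_a=p(a,b)z_b$ and $y_b=p(b,c)z_c$. Then
\[
p(a,b)z_b=y_a\geq p(a,c)z_c\geq p(a,b)y_b ,
\]
and so $z_b\geq y_b$. Also $y_b\geq p(b,b)z_b=z_b$, which proves the claim. As $C$ is a lower set, it follows that $z^{C,m}\in Q(\mL)$. Every edge $(a,b)$ of $\tau$ has $a\leq_zb$, so $(C,\leq_z)$ is connected and Lemma \ref{lem-sat} applies.

(2) Keep this notation and let $U$ be a nonempty upper set for $\leq_z$. There are $m(U)+|U|$ edges of $\tau$ at the first copy of $U$, and they form a forest on the two copies of $U$. Thus $m(U)\leq|U|-1$, and $m$ is a marking of $(C,\leq_z)$.

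Conversely, let $z$ be any extremal vector with support $C$. By Lemmas \ref{lem-sat} and \ref{lem-tree}, $(C,\leq_z)$ has markings. Let $m$ be any of them. It is also a marking of $(C,\leq)$, since upper sets for $\leq$ are upper sets for $\leq_z$. Lemma \ref{lem-cramer}(1), applied to the $0/1$ matrix of $\leq_z$, gives a tree $\tau$ with degrees $m_a+1$ on $I$, all of whose edges $(a,b)$ satisfy $a\leq_zb$. Then $(z,z,\tau)$ is a triple as in that lemma for $w=p$. By Lemma \ref{lem-cramer}(2), $z$ is proportional to $z^{C,m}$.

(3) If $P$ is a potential on $C$, then \eqref{eq-ray} is proportional to $1/P_b$ for every marking, so there is one ray. Suppose there is no potential, and let $z$ be extremal with support $C$. Since $1/z$ is not a potential, there are $a\leq b$ in $C$ with $b\notin U:=\{c\mid a\leq_zc\}$. The arcs from $a$ to $(U\setminus\{a\})\cup\{b\}$ extend to a spanning tree of $(C,\leq)$. Its outdegree vector $m$ is a marking of $(C,\leq)$ with $m(U)\geq|U|$. By (2), $z^{C,m}$ generates a second ray.
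\end{proof}

\begin{corollary}\label{cor-bounds}
Let $r(\mL,d)$ be the number of extremal rays of $Q(\mL)$, and $c(\mL)$ the number of connected lower sets. Then
\[
c(\mL)\leq r(\mL,d)\leq M(\mL).
\]
The first inequality is an equality if and only if there is a potential on $\mL$. For every preorder, some directed metric inducing it attains the second bound.
\end{corollary}
\begin{proof}
The components of $\mL$ are connected lower sets, so Theorem \ref{th-rays} gives all but the last assertion. For $a\leq b$ with $a\neq b$, choose numbers $d(a,b)\in(1,2)$ that are linearly independent over $\mathbb Q$. They define a directed metric.

Let $z$ be extremal with support $C$. A cycle of saturated arcs, however oriented, would give a linear relation among the distances. So the saturated arcs form a spanning tree of $C$. Testing a marking $m$ of $(C,\leq_z)$ on the upper set $\{c\mid a\leq_zc\}$ shows that $m_a$ is at most the outdegree of $a$ in this tree. Both vectors have sum $|C|-1$, so they agree. Each ray therefore comes from just one marking.
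\end{proof}

\subsection{Language models with and without a potential}

\begin{example}\label{ex-crown}
Take two words $u,v$ and $\mL=\{u,v,uv,vu\}$, with
\[
\Pr(uv|u)=\Pr(vu|v)=\tfrac12,\qquad\Pr(uv|v)=\Pr(vu|u)=\tfrac13 .
\]
There is no chain of three texts, so \eqref{eq-mult} holds. A potential would give both $P_u/P_v=2/3$ and $P_u/P_v=3/2$. The lower set $\mL$ has the two markings $(2,1,0,0)$ and $(1,2,0,0)$, which give the rays through $(2,3,4,6)$ and $(3,2,6,4)$. There are six extremal rays, but five connected lower sets.
\end{example}

\begin{example}\label{ex-bigram}
The excess can be exponential even if $\mL$ contains all nonempty subtexts of its elements. Let $G$ consist of $j$ complete graphs on ten words, glued at one word. Let $\mL$ consist of the words and of one text $uv$ for each edge, so that $n=54j+1$. Choose $d$ as in the proof of Corollary \ref{cor-bounds}.

Given a spanning tree of $G$, choose $z>0$ on the words so that $z_u/p(u,uv)=z_v/p(v,uv)$ on the edges of the tree, and let $z_{uv}$ be this common value. On each other edge let $z_{uv}$ be either $0$ or the smaller of the two quotients. These vectors are extremal by Lemma \ref{lem-sat}. They give distinct rays, because the two quotients agree only on the tree. Cayley's formula now gives $r(\mL,d)\geq(10^82^{36})^j>2.23^{\,n-1}$.
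\end{example}

In several natural situations a potential does exist, and then the description of \cite{GV} applies. The first case below is already observed there.

\begin{proposition}\label{prop-potential}
A probabilistic language model has a potential if it contains the empty text, or if its order is one sided, or if it consists of all nonempty texts of at most $k$ words for some $k\geq4$.
\end{proposition}
\begin{proof}
In the first two cases each text $b$ lies above a unique minimal text $b_*$, and $P_b:=p(b_*,b)$ is a potential by \eqref{eq-mult}.

In the third case put $\omega(u,v):=d(u,uv)-d(v,uv)$ for words $u,v$. By \eqref{eq-mult}, $\omega(u,v)=d(u,b)-d(v,b)$ whenever $uv\leq b$. Taking $b=uvwu$ gives
\[
\omega(u,v)+\omega(v,w)+\omega(w,u)=0 .
\]
As $\omega(u,u)=0$, it follows that $\omega(u,v)=g(v)-g(u)$ for some function $g$ on words. So $g(u)+d(u,b)$ has the same value for all words $u$ of a text $b$; call it $g(b)$. If $a\leq b$ and $u$ is a word of $a$, then $d(a,b)=d(u,b)-d(u,a)=g(b)-g(a)$. Hence $e^{-g}$ is a potential.
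\end{proof}

\section{Counting marked lower sets at bounded height}\label{sec-count}

\subsection{Reduction to complete layered posets}

From now on we extend a marking of $C$ by the value $1$ on $\mL\setminus C$.

\begin{lemma}\label{lem-adm}
This identifies marked lower sets with the vectors $m\in\N^{\mL}$ such that $m(\mL)=n-1$ and every upper set $U$ of $\mL$ has $m(U)<|U|$ or $m\equiv1$ on $U$. In particular, $M(\mL)$ does not decrease when relations are added to the order.
\end{lemma}
\begin{proof}
An extended marking has these properties, the two alternatives corresponding to whether or not $U$ meets $C$. Every $a\in C$ lies below a zero of $m$, as one sees by testing $m$ on $\{b\in C\mid a\leq b\}$. So $C$ is recovered as the lower set generated by $\{a\mid m_a\neq1\}$.

Conversely, given such a vector, define $C$ in this way. If $U$ is a nonempty upper set of $C$, then $U\cup(\mL\setminus C)$ is an upper set of $\mL$ on which $m\not\equiv1$. Hence $m(U)<|U|$, and $m$ restricts to a marking of $C$. Finally, adding relations only removes upper sets.
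\end{proof}

Let $K(n_1,\dots,n_h)$ be the poset with nonempty levels $V_1,\dots,V_h$ of sizes $n_1,\dots,n_h$, in which $a<b$ exactly when $a$ is on a lower level than $b$. Any poset of height $h$ extends to one of these: place $a$ on level $t$ if the longest chain with top $a$ has $t$ elements. So it is enough to count marked lower sets of $K(n_1,\dots,n_h)$.

Let $h\geq2$. Let $\mathcal M$ be the set of marked lower sets that meet $V_h$, and put $N:=|\mathcal M|$. Then
\begin{equation}\label{eq-rec}
M(K(n_1,\dots,n_h))=N+M(K(n_1,\dots,n_{h-1})).
\end{equation}
For $m\in\N^{\mL}$ and $1\leq t\leq h-1$ define
\[
Z_t:=|\{a\in V_{t+1}\mid m_a=0\}|-\sum_{a\in V_t}\max(m_a-1,0),\qquad\sigma_t:=Z_t+\dots+Z_{h-1}-1 .
\]

\begin{lemma}\label{lem-ballot}
A vector $m\in\N^{\mL}$ lies in $\mathcal M$ if and only if $m\geq1$ on $V_1$, $m\leq1$ on $V_h$, $\sigma_1=0$, and $\sigma_t\geq0$ for $2\leq t\leq h-1$.
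\end{lemma}
\begin{proof}
Points of $V_h$ are upper sets, so $m\leq1$ on $V_h$ is necessary. Assume it. For $t<h$ consider the upper set
\[
U_t:=\{a\in V_t\mid m_a\geq1\}\cup V_{t+1}\cup\dots\cup V_h .
\]
It satisfies $|U_t|-m(U_t)=\sigma_t+1$, and every upper set $U$ whose lowest level is $t$ has $|U|-m(U)\geq\sigma_t+1$. Moreover
\[
n-m(\mL)=\sigma_1+1+|\{a\in V_1\mid m_a=0\}| .
\]
If $m\in\mathcal M$ then $m$ has a zero in $V_h$, so Lemma \ref{lem-adm} gives $\sigma_t\geq0$ for all $t$. The last display then forces $\sigma_1=0$ and $m\geq1$ on $V_1$. Conversely, the stated conditions imply those of Lemma \ref{lem-adm}, and $\sigma_{h-1}\geq0$ forces a zero in $V_h$.
\end{proof}

\subsection{From markings to independent random variables}

We count $\mathcal M$ by an exponential change of measure. Put $\theta:=\pi/(2h+1)$, $s_j:=\sin j\theta$, $\lambda:=\lambda_h$, and
\[
\beta_t:=2\cos\theta\,\frac{s_{2t}}{s_{2t+1}}\quad(0\leq t\leq h-1),\qquad\beta_h:=\infty .
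\]
The identity $2\cos\theta\,s_j=s_{j-1}+s_{j+1}$ gives $\beta_t-1=s_{2t-1}/s_{2t+1}$ for $1\leq t<h$, and
\begin{equation}\label{eq-beta}
\beta_{t-1}+\frac1{1-1/\beta_t}=2\cos\theta\,\frac{s_{2t-2}+s_{2t}}{s_{2t-1}}=\lambda\qquad(1\leq t\leq h).
\end{equation}
Also $1/\beta_t=\frac12(1+\tan\theta\cot2t\theta)$ for $t\geq1$. Therefore
\[
\beta_0=0,\qquad1<\beta_1<\dots<\beta_{h-1}=\lambda-1 .
\]
By \eqref{eq-beta} we may choose the coordinates $m_a$ independently at random, with
\[
\P(m_a=0)=\frac{\beta_{t-1}}{\lambda},\qquad\P(m_a=j+1)=\frac{\beta_t^{-j}}{\lambda}\qquad(a\in V_t,\ j\geq0),
\]
where $\beta_h^{\,0}=1$. Almost surely $m\geq1$ on $V_1$ and $m\leq1$ on $V_h$.

The vector $Z=(Z_1,\dots,Z_{h-1})$ is now a sum of independent contributions. In the standard basis of $\Z^{h-1}$, an element $a\in V_t$ contributes $e_{t-1}$ if $m_a=0$, nothing if $m_a=1$, and $-(m_a-1)e_t$ if $m_a\geq2$. Let $\Sigma_t$ be the covariance matrix of this contribution. Define
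\[
\alpha_t:=\frac{4s_{2t-1}^2}{2h+1},\qquad\Sigma:=\sum_{t=1}^h\alpha_t\Sigma_t ,
\]
and note that $\sum_t\alpha_t=1$. For $t<h$ the contribution takes both values $0$ and $-e_t$ with positive probability, so $\Sigma$ is positive definite. We set
\begin{equation}\label{eq-kappa}
\kappa_h:=\frac{1}{(\lambda-1)\sqrt{(2\pi)^{h-1}\det\Sigma}}\ \prod_{t=2}^{h-1}\frac{\beta_t}{\beta_t-\beta_{t-1}} .
\end{equation}

\begin{theorem}\label{th-metrics}
Let $h\geq2$. The largest number $R_h^*(n)$ of extremal rays of $Q(\mL)$, over acyclic directed metrics on $n$ points of height at most $h$, satisfies $R_h^*(n)\leq\lambda_h^n$. As $n\to\infty$,
\[
R_h^*(n)\sim\kappa_h\lambda_h^nn^{-(h-1)/2}.
\]
The number $N$ has the same asymptotics whenever $n_t=\alpha_tn+O(1)$ for all $t$.
\end{theorem}
\begin{proof}
By Corollary \ref{cor-bounds} and Lemma \ref{lem-adm}, $R_h^*(n)$ is the maximum of $M$ over the complete layered posets with $n$ elements and at most $h$ levels.

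A given $m\in\mathcal M$ has probability
\[
\lambda^{-n}\prod_{t=1}^{h-1}\beta_t^{Z_t}=\lambda^{-n}(\lambda-1)\prod_{t=2}^{h-1}(\beta_t/\beta_{t-1})^{\sigma_t}.
\]
Let $W(Z):=\prod_{t=2}^{h-1}(\beta_{t-1}/\beta_t)^{\sigma_t}$ if $\sigma_1=0$ and all $\sigma_t\geq0$, and let $W(Z):=0$ otherwise. Lemma \ref{lem-ballot} gives the exact formula
\begin{equation}\label{eq-exact}
N=\frac{\lambda^n}{\lambda-1}\,\E\,W(Z).
\end{equation}
The map $Z\mapsto\sigma$ is an affine bijection of $\Z^{h-1}$. So $W(v)$ lies in $[0,1]$, decays exponentially in $|v|$, and has sum $\sum_vW(v)$ equal to the product in \eqref{eq-kappa}.

A poset with one level has $M=n$. By \eqref{eq-rec}, \eqref{eq-exact} and induction on $h$,
\[
M(K(n_1,\dots,n_h))\leq\frac{\lambda^n}{\lambda-1}+\lambda^{n-1}\leq\lambda^n ,
\]
where the last step uses $\lambda\geq\lambda_2=(3+\sqrt5)/2$. Since $\lambda_h$ increases strictly with $h$, this proves the first assertion. It also shows that posets with fewer than $h$ levels, and the last term of \eqref{eq-rec}, are exponentially negligible.

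It remains to maximize $\E W(Z)$. Summing geometric series, we find
\[
\E Z_t=\frac{\beta_t}{\lambda}\Bigl(n_{t+1}-\frac{n_t}{(\beta_t-1)^2}\Bigr)=\frac{\beta_t}{\lambda}\Bigl(n_{t+1}-\frac{\alpha_{t+1}}{\alpha_t}\,n_t\Bigr).
\]
Take any sequence of level sizes. Passing to a subsequence, we may assume that $(n_t/n)_t$ converges. If the limit is not $\alpha$, then $|\E Z|\geq cn$ for some $c>0$ and all large $n$. By Chernoff's bound $\P(|Z|\leq cn/2)$ is exponentially small, and hence so is $\E W(Z)$.

Suppose that the limit is $\alpha$. Recall that for $t<h$ a contribution from $V_t$ takes both values $0$ and $-e_t$. So the characteristic function of $Z$ has modulus at most $e^{-cn|\zeta|^2}$ for $\zeta\in[-\pi,\pi]^{h-1}$, with some $c>0$. Fourier inversion, the central limit theorem and dominated convergence give the local limit formula
\[
n^{(h-1)/2}\,\P(Z=v)=g\Bigl(\frac{v-\E Z}{\sqrt n}\Bigr)+o(1)\quad\text{uniformly in }v\in\Z^{h-1},
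\]
where $g$ is the centered Gaussian density with covariance $\Sigma$. Consequently
\[
n^{(h-1)/2}\,\E W(Z)\leq g(0)\sum_vW(v)+o(1).
\]
If $n_t=\alpha_tn+O(1)$ then $\E Z=O(1)$, and equality holds by dominated convergence. Substituting in \eqref{eq-exact} finishes the proof.
\end{proof}

\begin{remark}
For $h=2$ one finds $\Sigma=3/\sqrt5$, so that $\kappa_2=\frac{\sqrt5-1}{2}\bigl(\frac{\sqrt5}{6\pi}\bigr)^{1/2}\approx0.213$. Similarly $\kappa_3\approx0.271$.
\end{remark}

\section{Language models attain the bound asymptotically}\label{sec-models}

For $h\geq3$ the extremal metrics of Theorem \ref{th-metrics} violate \eqref{eq-mult}. However, if comparable elements are joined by a unique directed path in the Hasse diagram, then any choice of probabilities on its edges extends to a model satisfying \eqref{eq-mult}. We construct such a diagram in which almost all of $\mathcal M$ still yields distinct rays.

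Fix $h\geq2$ and level sizes $n_t=\alpha_tn+O(1)$ with sum $n$, where $n$ is large. Put
\[
\ell:=\lceil\log^2n\rceil,\qquad k:=3\ell,\qquad q:=\lfloor n/k^2\rfloor .
\]
For $m\in\mathcal M$ put $x_a:=m_a-1$, and for $1\leq t\leq h-1$ put
\begin{gather*}
S_t:=\{a\in V_t\mid m_a\geq1\},\qquad S_t^+:=\{a\in V_t\mid m_a\geq2\},\\
T_{t+1}:=\{a\in V_{t+1}\mid m_a=0\}.
\end{gather*}
Let $S$ be the union of the $S_t$, and $T$ the union of the $T_{t+1}$. Then $Z_t=|T_{t+1}|-x(S_t)$, and $\sigma_1=0$ says that $x(S)=|T|-1$.

\subsection{A sparse graph adapted to almost all markings}

\begin{definition}
Given $\gamma>0$, we call $m\in\mathcal M$ typical if $\max_am_a\leq\ell$, if $\sum_t|Z_t|\leq\ell$, and if all the sets $S_t^+$ and $T_{t+1}$ have at least $\gamma n$ elements.
\end{definition}

\begin{lemma}\label{lem-typical}
For a suitable $\gamma=\gamma(h)>0$, all but $o(N)$ elements of $\mathcal M$ are typical.
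\end{lemma}
\begin{proof}
The number of exceptions is given by \eqref{eq-exact}, with the expectation restricted to the event that one of the three conditions fails. The first fails with probability at most $ne^{-\Omega(\ell)}$, since the coordinates have geometric tails. If the second fails, then $W(Z)\leq e^{-\Omega(\ell)}$. The sizes in the third condition are binomial with means of order $n$, so for small $\gamma$ it fails with probability $e^{-\Omega(n)}$. All these bounds are $o(n^{-(h-1)/2})$, and Theorem \ref{th-metrics} applies.
\end{proof}

\begin{proposition}\label{prop-graph}
There is a graph $H$ on $V_1\cup\dots\cup V_h$, with edges only between different levels, that has the following properties.
\begin{enumerate}
\item It has no cycle of length at most $2h$.
\item Any two sets of at least $q$ vertices, contained in two different levels, are joined by an edge.
\item All but $o(N)$ vectors $m\in\mathcal M$ are typical and satisfy the following for each $t<h$. Every $A\subset V_t$ with $|A|\leq q$ has at least $k|A|$ neighbours in $T_{t+1}$, and every $B\subset V_{t+1}$ with $|B|\leq q$ has at least $k|B|$ neighbours in $S_t^+$.
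\end{enumerate}
\end{proposition}
\begin{proof}
Let $G$ contain each pair of vertices on different levels independently, with probability $\rho:=k^3/n$. We show that each of three events has probability $1-o(1)$.

(a) \emph{The cycles of length at most $2h$ are pairwise vertex disjoint.} Two that meet form a subgraph with $v\leq4h$ vertices and at least $v+1$ edges. The expected number of these is $O(\sum_{v\leq4h}n^v\rho^{v+1})=O(k^{12h+3}/n)=o(1)$.

(b) \emph{Any two $q$-sets contained in two different levels are joined by more than $q$ edges.} The number of edges between them is binomial with mean $q^2\rho\sim qk$. By Chernoff's bound it is at most $q$ with probability $e^{-\Omega(qk)}$. There are at most $(en/q)^{2q}=e^{O(q\log k)}$ pairs of sets.

(c) \emph{For a fixed typical $m$, the expansion in (3) holds with $k+1$ in place of $k$.} Suppose a set of size $j\leq q$ violates it. Then its neighbours in the target set lie among some $(k+1)j\leq\gamma n/2$ vertices, and it has no edge to the other vertices of the target, of which there are at least $\gamma n/2$. So the probability of failure is at most
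\[
2h\sum_{j\geq1}\bigl(n^{k+2}e^{-\gamma k^3/2}\bigr)^j=o(1),
\]
uniformly in $m$.

By Lemma \ref{lem-typical}, the expected number of typical $m$ for which (a), (b) and (c) all hold is $(1-o(1))N$. Fix a graph $G$ for which this number is at least its expectation. Obtain $H$ by deleting one edge from each cycle of length at most $2h$. This gives (1). By (a) the deleted edges form a matching, so (b) and (c) give (2) and (3).
\end{proof}

Orient the edges of $H$ upwards, and call the vectors in (3) \emph{good}. For $A\subset S$, let $\Gamma(A)$ be the set of elements of $T$ that receive an arc from $A$.

\begin{proposition}\label{prop-hall}
If $m$ is good, then $x(A)\leq|\Gamma(A)|-1$ for every nonempty $A\subset S$.
\end{proposition}
\begin{proof}
For $1\leq t\leq h-1$ put $A_t:=A\cap S_t$, $B_t:=T_{t+1}\setminus\Gamma(A)$ and
\[
\delta_t:=|\Gamma(A)\cap T_{t+1}|-x(A_t)=Z_t+x(S_t\setminus A_t)-|B_t| .
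\]
We must show that $\sum_t\delta_t\geq1$. For $s\leq t$ there is no edge between $A_s$ and $B_t$, so Proposition \ref{prop-graph}(2) gives
\begin{equation}\label{eq-small}
\min(|A_s|,|B_t|)<q\qquad(s\leq t).
\end{equation}
If $|A_t|<q$, then expansion and the bound $x_a\leq\ell$ give
\[
\delta_t\geq(k-\ell)|A_t|=2\ell|A_t| .
\]
If $|B_t|<q$, then $B_t$ has at least $k|B_t|$ neighbours in $S_t^+$. They lie outside $A_t$ and have $x_a\geq1$, so
\[
\delta_t\geq Z_t+(k-1)|B_t|\geq Z_t+2\ell|B_t| .
\]
By \eqref{eq-small} one of these two cases occurs for each $t$. Hence $\delta_t+|Z_t|\geq0$ for all $t$.

Suppose that $\sum_t\delta_t\leq0$. The nonnegative numbers $\delta_t+|Z_t|$ then have sum at most $\ell$. By the two estimates, each of the sets $A_t$ and $B_t$ is either empty or of size at least $q$. Let $s$ be the least index with $A_s\neq\emptyset$. Then $|A_s|\geq q$, so \eqref{eq-small} forces $B_t=\emptyset$ for all $t\geq s$. Thus $\delta_t\geq Z_t$ for $t\geq s$, while $\delta_t\geq0$ for $t<s$. This gives $\sum_t\delta_t\geq\sigma_s+1\geq1$, a contradiction.
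\end{proof}

\subsection{From good markings to extremal rays}

\begin{theorem}\label{th-models}
Fix $h\geq2$. The largest number $R_h(n)$ of extremal rays of $Q(\mL)$, over probabilistic language models with $n$ texts and height at most $h$, satisfies
\[
R_h(n)\sim\kappa_h\,n^{-(h-1)/2}\Bigl(2\cos\frac{\pi}{2h+1}\Bigr)^{2n}.
\]
This remains true if the vocabulary is restricted to two words.
\end{theorem}
\begin{proof}
By Theorem \ref{th-metrics} it suffices to build a model with at least $(1-o(1))N$ rays.

Order the vertices of $H$ by reachability. This poset $\mL$ has height at most $h$, and Lemma \ref{lem-texts} realizes it by texts in two words. Give the arcs lengths in $(1,1+1/n)$ that are linearly independent over $\mathbb Q$. Directed paths have at most $h-1$ arcs, so by Proposition \ref{prop-graph}(1) there is exactly one directed path from $a$ to $b$ when $a\leq b$. Let $d(a,b)$ be its length. Uniqueness makes $d$ additive along chains, so $\Pr(b|a):=e^{-d(a,b)}$ is a probabilistic language model. Its cone $Q(\mL)$ is cut out by $z\geq0$ and the inequalities belonging to the arcs of $H$.

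Let $m$ be good. By Proposition \ref{prop-hall} we may apply Lemma \ref{lem-cramer} with $I=S$, $J=T$ and $\mu=x$, taking $w=p$ on the arcs of $H$ and $w=0$ elsewhere. Combine the two resulting vectors into a positive vector $z$ on $C:=S\cup T$, and extend it by zero. Then $z_a\geq p(a,b)z_b$ on every arc from $S$ to $T$. Equality holds on a spanning tree $\tau$ of $C$, made of such arcs, in which each $a\in C$ has outdegree $m_a$.

We check the other arcs. Since $\mL\setminus C\subset V_h$, no arc starts outside $C$, and the inequality is trivial for an arc that ends outside $C$. For $a\in C$ put $\eta_a:=-\log z_a-\mathbf 1_S(a)$. On an arc $(a,b)$ of $\tau$ we have $\eta_a-\eta_b=d(a,b)-1\in(0,1/n)$. Hence $|\eta_a-\eta_b|<1$ for all $a,b\in C$. If an arc $(a,b)$ inside $C$ does not go from $S$ to $T$, then $\mathbf 1_S(a)\leq\mathbf 1_S(b)$, and so
\[
\log z_b-\log z_a\leq\eta_a-\eta_b<1<d(a,b).
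\]
Therefore $z\in Q(\mL)$, and $z$ is extremal by Lemma \ref{lem-sat}.

By linear independence, the saturated arcs of $H$ inside $C$ contain no cycle, so they are exactly the arcs of $\tau$. The ray of $z$ thus determines $C$ and $\tau$. It therefore determines $m$, which is the outdegree in $\tau$ on $C$ and equals $1$ elsewhere. So the $(1-o(1))N$ good vectors give distinct rays.
\end{proof}

\begin{corollary}\label{cor-four}
Let $R(n)$ be the largest number of extremal rays of $Q(\mL)$ over all probabilistic language models with $n$ texts. Then
\[
4^{n-o(n)}\leq R(n)\leq\sum_{j=0}^{n-1}\frac1{j+1}\binom{2j}{j}<4^n .
\]
\end{corollary}
\begin{proof}
Theorem \ref{th-models} gives $\liminf R(n)^{1/n}\geq\lambda_h$ for every $h$, and $\lambda_h\to4$. For the upper bound, extend the order to a chain and use Corollary \ref{cor-bounds} and Lemma \ref{lem-adm}. Read from the top, a marking of a chain of $j+1$ elements is a sequence with sum $j$ whose $i$th partial sum is less than $i$. These ballot sequences are counted by the Catalan number $\frac1{j+1}\binom{2j}{j}$.
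\end{proof}

\section{Some comments on the scope of the results}\label{sec-comments}

\begin{enumerate}
\item The cone $\widehat Q(\mL)$ of \cite{GV}, which encodes extensions of texts, is the cone of the transposed metric. So Theorem \ref{th-rays} applies to it with the order reversed. By Lemma \ref{lem-texts} the transpose of a language model is isometric to a language model, and so \eqref{eq-main} holds for $\widehat Q(\mL)$ as well.

\item A model with a potential has fewer than $2^n$ extremal rays. By Proposition \ref{prop-potential}, the growth found here belongs to the two sided order without the empty text.

\item The sets of texts in Theorem \ref{th-models} are not closed under taking nonempty subtexts. For closed sets, Example \ref{ex-bigram} shows that the growth rate still exceeds $2$, but we have not determined it.

\item For unbounded height, Corollary \ref{cor-four} determines only the exponential rate. We do not know whether $R(n)$ is within a polynomial factor of $4^n$.
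\end{enumerate}

\end{document}
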